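# Which linear plasma models can pellets stabilise? The exact capacity of centrifuges with a small programmed timing ripple

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centrifuge pellet injector delivers impulses of one size and one sign, only in prescribed launch slots, and must wait for a preparation time after each launch. The desired plasma density also fixes its mean launch rate. Existing guarantees for neuromorphic and sigma-delta pellet control concern a stable first-order plasma. In this paper we determine which unstable models such injectors can *hold*, that is, keep bounded from an open set of initial states under sufficiently small disturbances. We consider linear models of any order without poles on the imaginary axis, and any number of injectors. Each injector has an explicit capacity, set by its rotation period, preparation time and mean launch rate. Holding requires that the model is stabilisable and that, for every group of injectors, the unstable poles that only this group can reach sum to less than the capacity of the group. Our main result is that this condition is also sufficient once the slot times carry a suitable, arbitrarily small ripple that is known to the controller. A single ripple serves all models, preparation times and launch rates at once. The ripple cannot be omitted: a strictly periodic centrifuge fails on a second-order model that needs only 70% of its capacity. The proof is probabilistic and does not give a lightweight controller or an explicit disturbance margin.

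## 1 Introduction

Pellet injection is the main fuelling method foreseen for large tokamaks. Jansen, Petri, van Berkel and Heemels [1] modelled it as a hybrid control problem in which the actuator imposes three restrictions.

- Every pellet causes the same jump in the state, and no pellet can be taken back.
- A centrifuge offers one launch slot per rotation.
- After a launch, a number of slots is lost to pellet preparation.

For a stable first-order density model, they derived a rotation speed at which an integrate-and-fire neuron keeps the density error within one pellet, and they compared this neuron with sigma-delta modulation. They point out that such a condition can serve as a requirement in injector design.

A reactor has more states than its density, and its operating point can be unstable, as in the thermal instability of a burning plasma [2]. The design question then comes before the choice of controller: which plasmas can a given set of injectors stabilise at all? Results on spiking control do not settle this. The guarantees in [3] for first-order plants and in [4] for general linear plants use spikes of both signs at unrestricted times. Clocked spikes are treated in [5], through sufficient conditions.

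Data-rate theorems suggest an answer. A linear plant can be stabilised over a digital channel when the channel rate exceeds the sum $h$ of its unstable poles [6], [7], and subspace conditions of the same kind govern several channels [8]. Their counting argument also applies to an injector. Their constructions do not, because they need a decoder that turns bits into real-valued inputs. An injector has no decoder, since each bit is itself a pellet that enters the plasma.

Without a decoder, the states that can be kept bounded form a self-affine set, and holding requires this set to have interior points. For one periodic injector with period $T$, no preparation time, no prescribed launch rate and no disturbances, Hare and Sidorov [9] give the sufficient condition $hT\leqslant(\ln 2)/d$, where $d$ is the number of unstable poles. This is a factor $d$ short of the counting bound. Interior points have also been obtained for typical translation vectors [10], and on the line with independent randomness for every finite word [11]. A slot time, however, is shared by all launch sequences. For scalar models with one random number per step, absolute continuity is known up to the counting bound [12], and interior points are obtained in [13] for expansion factors below $\pi/2$, where counting allows $2$.

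This work shows that the counting bound is attained. We prove that there is one table of slot times, as close to periodic as desired, with which every linear model without imaginary poles can be held if and only if it satisfies the counting conditions. The result covers any order, any number of injectors, any preparation times and any launch rates strictly between zero and the maximum. No generic choice of the model is involved. We also show that the statement is false for exactly periodic slots.

Section 2 collects preliminaries and Section 3 presents the model. Section 4 states the main theorem and extends it to delayed output measurements. Section 5 treats strictly periodic centrifuges, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for the closed ball with centre $x$ and radius $r$, and $\mathbb B_r:=\mathbb B(0,r)$. The $L^p$ norm is $\|\cdot\|_p$, convolution is $*$, and $\hat f(\xi):=\int e^{\mathrm i\xi\cdot x}f(x)\,dx$. A real matrix is *hyperbolic* if it has no eigenvalue on the imaginary axis, and *antistable* if all its eigenvalues have positive real part. The binary entropy is $H(s):=-s\ln s-(1-s)\ln(1-s)$.

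A binary word is *$l$-admissible* if the positions of any two of its ones differ by at least $l$. The number of such words of length $n$ with $j$ ones is

$$\binom{n-(l-1)(j-1)}{j}. \tag{1}$$

Their total number $N_n$ satisfies $N_n=N_{n-1}+N_{n-l}$. It therefore has growth rate $\beta_l$, the root greater than one of $\beta^l=\beta^{l-1}+1$, see [14].

We use van der Corput's lemma [15, Chapter VIII, Proposition 2]. If $\psi$ is real and smooth, $j\geqslant2$, and $|\psi^{(j)}|\geqslant1$ on an interval $I$, then $|\int_Ie^{\mathrm is\psi(t)}dt|\leqslant c_j|s|^{-1/j}$, where $c_j$ depends only on $j$.

## 3 Hybrid model for a plasma with several injectors

There are $m$ injectors. Injector $i$ has nominal rotation period $T_i>0$ and launch slots at the times

$$t_{i,k}=kT_i+\omega_{i,k},\qquad \omega_{i,k}\in[0,\varepsilon],\quad k=1,2,\ldots, \tag{2}$$

where $0<\varepsilon<\min_iT_i$. We call $\omega=(\omega_{i,k})$ a *slot table with ripple $\varepsilon$*. It is fixed before operation and does not react to measurements. The centrifuge of [1] has $\omega=0$.

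The decision $u_{i,k}\in\{0,1\}$ says whether slot $k$ of injector $i$ is used. The plasma state $z\in\mathbb R^d$ obeys

$$\dot z=Az+a+w\quad\text{between slots},\qquad z^+=z+u_{i,k}(b_i+v_{i,k})\quad\text{at }t_{i,k}. \tag{3}$$

Here $a$ is a constant source, $b_i$ is the effect of a nominal pellet, $w$ is a measurable disturbance and $v_{i,k}$ is a pellet error. Solutions are right-continuous, and simultaneous jumps add. We assume throughout that $A$ is hyperbolic. The density model of [1] has $d=m=1$, $A=-1/\tau$, $a=0$ and $b_1=\alpha$.

Pellet preparation requires the sequence $(u_{i,k})_k$ to be $l_i$-admissible, for an integer $l_i\geqslant1$. As in [1], a preparation time $T_{\rm prep}>0$ gives $l_i=\lceil T_{\rm prep}/T_i\rceil$. If this ratio is not an integer, a small enough ripple leaves the constraint unchanged.

Finally, we prescribe the *duty* $\rho_i\in(0,1/l_i)$, the fraction of slots that is used. The duties select the operating point, because a bounded undisturbed solution has time average $-A^{-1}(a+\sum_i\rho_ib_i/T_i)$.

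A *controller* is any deterministic causal rule that chooses admissible launches from the past of the state. It may use the model and the whole slot table.

**Definition 1.** The injectors *hold* system (3) *at duty $\rho$* if there are a controller, a non-empty open set $Z_0\subset\mathbb R^d$ and constants $\delta,D>0$ such that, whenever $z(0)\in Z_0$, $|w(t)|\leqslant\delta$ and $|v_{i,k}|\leqslant\delta$,

$$|z(t)|\leqslant D\quad\text{for all }t\geqslant0,\qquad \Big|\sum_{k=1}^nu_{i,k}-\rho_in\Big|\leqslant D\quad\text{for all }i,n. \tag{4}$$

They hold it *at free duty* if only the first bound is required.

The notion is local because bounded actuation cannot recover an unstable mode from arbitrarily far away.

## 4 Capacity of pellet injectors

### 4.1 Main analysis

Define the *capacity* of injector $i$ at duty $\rho_i$, and at free duty, by

$$C_i:=\frac{1-(l_i-1)\rho_i}{T_i}\,H\!\left(\frac{\rho_i}{1-(l_i-1)\rho_i}\right),\qquad C_i^\star:=\frac{\ln\beta_{l_i}}{T_i}. \tag{5}$$

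By (1) and Stirling's formula, these are the exponential growth rates per unit time of the number of launch sequences. Summing (1) over $j$ shows that $C_i^\star$ is the maximum of $C_i$ over $\rho_i\in(0,1/l_i)$.

For $J\subseteq\{1,\ldots,m\}$, let $\mathcal R_J$ be the smallest $A$-invariant subspace that contains the stable subspace of $A$ and all $b_i$ with $i\in J$. For a group $S$ of injectors with complement $S^c$, let $h_S$ be the trace of the map induced by $A$ on $\mathbb R^d/\mathcal R_{S^c}$. Thus $h_S$ is the sum of the unstable poles that cannot be controlled without $S$. The *capacity condition* is

$$h_\emptyset=0,\qquad h_S<\sum_{i\in S}C_i\quad\text{for every non-empty }S\subseteq\{1,\ldots,m\}. \tag{6}$$

Its first part is ordinary stabilisability.

**Theorem 1.** *Fix periods $T_1,\ldots,T_m$ and $\varepsilon\in(0,\min_iT_i)$.*

*(i) Take any slot table with ripple $\varepsilon$, including $\omega=0$. If the injectors hold a hyperbolic system (3) at duty $\rho$, then (6) is satisfied.*

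*(ii) There is a slot table $\omega^\star$ with ripple $\varepsilon$, depending only on $T_1,\ldots,T_m$ and $\varepsilon$, with the following property. For every order $d$, every hyperbolic system (3), all $l_i\geqslant1$ and all $\rho_i\in(0,1/l_i)$ that satisfy (6), the injectors hold the system at duty $\rho$.*

*Both statements also hold at free duty, with $C_i^\star$ in place of $C_i$.*

The two parts are proved in Appendices A and B. For one injector with table $\omega^\star$, a stabilisable hyperbolic model can be held if and only if

$$\sum_{\operatorname{Re}\lambda_j(A)>0}\lambda_j(A)<\frac{1-(l-1)\rho}{T}\,H\!\left(\frac{\rho}{1-(l-1)\rho}\right). \tag{7}$$

The number of unstable modes, their frequencies and the pellet size do not enter. The remaining parameters act as follows.

**Duty.** Capacity vanishes as $\rho\to1/l$. An injector that runs near its highest density has almost no ability to stabilise left. The example of [1] has a 70 Hz centrifuge, $l=1$ and $\tau=0.1$ s. A mean density of $5\alpha$ needs $\rho=5/7$, so the right-hand side of (7) is $41.9\ \mathrm{s}^{-1}$. At mean density $6.9\alpha$ it is $5.2\ \mathrm{s}^{-1}$.

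**Preparation time.** The analysis in [1] handles preparation by passing to a centrifuge with period $lT$, whose capacity is at most $(\ln2)/(lT)$. The true free-duty capacity is asymptotic to $(\ln l)/(lT)$ as $l\to\infty$. For unstable models, the discarded slots are therefore worth an unbounded factor.

**Several injectors.** Capacities add on shared modes. Take three distinct unstable poles $\lambda_1,\lambda_2,\lambda_3>0$, with injector 1 acting on modes 1 and 3 and injector 2 on modes 2 and 3. Then (6) reads $\lambda_1<C_1$, $\lambda_2<C_2$ and $\lambda_1+\lambda_2+\lambda_3<C_1+C_2$.

To prove (ii), we draw the table at random and count the launch sequences that steer a state $x$ into a small target. Condition (6) bounds arbitrarily high moments of the normalised count, through an inequality of Lasota–Yorke type [16] on each quotient space. Reserving a few pellets for smoothing, an idea used for Bernoulli convolutions in [17], makes the count almost independent of the target. The central estimate is that the probability of failure decays faster than any exponential in the horizon. This allows a union bound over all states, targets and models, and then the selection of one table for all of them.

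**Remark 1.** The controller searches a finite list of launch sequences once per block of slots. The list can be very long, and $Z_0$ and $\delta$ can be very small. All three depend on the model, on the gap in (6) and on $\varepsilon$. Theorem 1 identifies the limit of the actuator, and makes no claim about the cost of approaching it.

### 4.2 Initial states, output feedback and delay

Call $z^0$ *viable* if some admissible launch sequence gives a bounded undisturbed solution from $z^0$. No controller can succeed from any other state.

**Proposition 1.** *Under the conditions of Theorem 1(ii), the following hold.*

*(i) The set $Z_0$ can be chosen inside any neighbourhood of any viable state.*

*(ii) It suffices to measure $y=Gz+n$, where $(A,G)$ is detectable and $|n(t)|\leqslant\delta$, with any known constant delay.*

*The constants $\delta$ and $D$, and the size of $Z_0$, depend on these choices.*

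The proof is in Appendix C. A known delay thus leaves the capacity condition unchanged.

## 5 Strictly periodic centrifuges

We now take $m=1$ and $\omega=0$. For a single unstable pole at free duty, no ripple is needed, and the neuron of [1] with a suitable bias attains capacity.

**Proposition 2.** *Let $d=1$, $A=h\in(0,C_1^\star)$, $a=0$ and $b_1=-1$. Consider the neuron $\dot\xi=\max(0,z-\vartheta)$, $\xi(0)=0$, which launches and resets $\xi$ to zero at every slot where a pellet is ready and $\xi\geqslant\Delta$. There are $\vartheta,\Delta>0$ for which it holds the system at free duty.*

With two unstable poles, an arithmetic resonance between the plant and the rotation period can defeat every controller.

**Proposition 3.** *Let $T_1=l_1=1$, $\varphi=(1+\sqrt5)/2$, $A=\operatorname{diag}(\ln\varphi,\mu)$ with $\mu>0$, $a=0$ and $b_1=(1,1)^\top$. With $\omega=0$, the set of viable states has empty interior. The system therefore cannot be held, even at free duty.*

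Both propositions are proved in Appendix D. For $\mu<\ln(2/\varphi)$, the system of Proposition 3 satisfies (6) at duty $1/2$. As $\mu\to0$, it needs only a fraction $\log_2\varphi\approx0.694$ of the capacity. By Theorem 1, an arbitrarily small ripple makes it possible to hold this system.

## 6 Conclusion

For hyperbolic linear models, the stabilising ability of pellet injectors with a suitable small timing ripple is described exactly by the capacities (5). Fixed size, fixed sign and preparation time cost nothing beyond their effect on the number of launch sequences. Exact periodicity can cost more.

It remains open to construct the table explicitly, to quantify the disturbance margin, and to decide how much of the capacity a small network of neurons can reach when there are several unstable poles.

## Appendix A. Proof of Theorem 1(i)

Since $A$ is invertible, a translation of $z$ gives $a=0$. We assume this in Appendices A–C.

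Fix $S$. If $\mathcal R_{S^c}=\mathbb R^d$, then $h_S=0$ and there is nothing to prove, because all $C_i>0$. Otherwise, let $\pi$ be the quotient map onto $\mathbb R^d/\mathcal R_{S^c}$.

Set $\gamma:=\delta/D$ and $v_{i,k}=0$. Let $w(t)$ be $\gamma$ times the projection of $z(t)$ onto $\mathbb B_D$. This disturbance is allowed, so $|z|\leqslant D$ and hence $w=\gamma z$. If $\bar A$ is the map induced by $A+\gamma I$ on the quotient, then

$$\pi z(0)=e^{-\bar At}\pi z(t)-\sum_{i\in S}\ \sum_{k:\,t_{i,k}\leqslant t}u_{i,k}\,e^{-\bar At_{i,k}}\pi b_i .$$

By (1) and (4), the double sum takes at most $\exp\big((\sum_{i\in S}C_i+o(1))t\big)$ values as $z(0)$ ranges over $Z_0$. The open set $\pi Z_0$ is therefore covered by this many translates of $e^{-\bar At}\pi\mathbb B_D$. Each has volume $O(e^{-(h_S+\gamma)t})$. Letting $t\to\infty$ gives

$$h_S+\gamma\leqslant\sum_{i\in S}C_i .$$

This is impossible for $S=\emptyset$, and gives (6) otherwise. At free duty, we count all admissible words and obtain $C_i^\star$. ∎

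## Appendix B. Proof of Theorem 1(ii)

The free-duty statement follows from the other one by choosing the maximising duties.

The stable component of $z$ is bounded for all launch sequences. If there is no unstable component, the admissible sequence $u_{i,k}=\lfloor k\rho_i\rfloor-\lfloor(k-1)\rho_i\rfloor$ suffices. Otherwise we project onto the unstable subspace along the stable one, which preserves every $h_S$. From now on, $A$ is antistable.

For each $J$, put $V_J:=\mathcal R_J^\perp$ and $S(J):=\{i:b_i\notin\mathcal R_J\}$. Let $P_J$ be the orthogonal projection onto $V_J$. Since $\mathcal R_{S(J)^c}=\mathcal R_J$, the trace of $A$ on $\mathbb R^d/\mathcal R_J$ is $h_{S(J)}$.

### B.1 Frames, words and designs

Divide time into open *frames* $((k-1)L,kL)$, with $L$ a large integer. Every frame contains at least $n_i:=\lfloor L/T_i\rfloor-1$ consecutive windows $[jT_i,jT_i+\varepsilon]$. Injector $i$ will use only the slots in the first $n_i$ of these windows.

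A *word of load $q$* for injector $i$ has length $n_i$ and two parts.

- The *marker* occupies the first $l_i+1$ positions and has a single one, in position 1 or 2.
- The *tail* is a concatenation of the strings $0$ and $10^{l_i-1}$, with $q-1$ ones in total.

Any succession of such words is $l_i$-admissible. The number of tails is

$$\binom{n_i-l_i-1-(l_i-1)(q-1)}{q-1}.$$

We allow two loads, $q_i$ and $q_i+1$, and let $W_i$ be the smaller of the two numbers of tails. If $q_i=\lfloor\rho_iL/T_i\rfloor$, then $L^{-1}\ln W_i\to C_i$ as $L\to\infty$. Hence (6) implies, for large $L$,

$$\mathcal R_{\{1,\ldots,m\}}=\mathbb R^d,\qquad e^{Lh_{S(J)}}<\prod_{i\in S(J)}W_i\quad\text{whenever }V_J\neq\{0\}. \tag{8}$$

Now fix the integers $d,L,l_i,q_i$, with all $W_i\geqslant1$, and the dimensions of all $\mathcal R_J$. These dimensions are matrix ranks, so they define a locally closed set of plants $(A,b_1,\ldots,b_m)$. On this set the sets $S(J)$ are constant, and $P_J$ and $h_{S(J)}$ are continuous. The antistable plants in it that satisfy (8) form a relatively open subset, which is a countable union of compact sets.

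A *design* is a choice of these integers together with one such compact set $\mathcal K$. There are countably many designs, and they cover every case of Theorem 1(ii).

In B.2–B.5 we fix a design and take the $\omega_{i,k}$ independent and uniform on $[0,\varepsilon]$. All constants are uniform over the plants in $\mathcal K$, the positions of the frames, and the loads assigned to them. The constant $c$ may change from line to line, and may depend on the exponent $p$ and on a bound for the support of the functions considered.

Put $M:=e^{-AL}$. By compactness, there are $\kappa,\lambda\in(0,1)$ and $\Lambda\geqslant1$, depending only on the design, such that

$$e^{Lh_{S(J)}}\leqslant\kappa\prod_{i\in S(J)}W_i\ \ \text{ if }V_J\ne\{0\},\qquad\|M^n\|\leqslant c\lambda^n,\qquad\|M^{-1}\|\leqslant e^\Lambda. \tag{9}$$

### B.2 Counting launch sequences

Assign loads to the frames. Without disturbances,

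$$z((k-1)L)=Mz(kL)-s_k(u).$$

Here $s_k(u)$ is the sum of $e^{-At}b_i$ over the pellets launched in frame $k$, with $t$ measured from the start of the frame.

Let $\nu_k$ be the average of the point masses at $-s_k(u)$ over all choices of words with the assigned loads. It is a convolution of $m$ marker factors and $m$ tail factors. All factors of all frames are independent, because they involve different slots.

Let $\mathcal Mf(x):=f(M^{-1}x)/\det M$, and define

$$\mathcal T_kf:=(\mathcal Mf)*\nu_k,\qquad\mathcal T_{1:n}:=\mathcal T_1\cdots\mathcal T_n .$$

The labels $1,\ldots,n$ may stand for any $n$ consecutive frames. If $z_n(x,u)$ is the undisturbed state after these frames, starting from $x$, then

$$\mathcal T_{1:n}f(x)=(\det M)^{-n}\operatorname*{average}_u f(z_n(x,u)). \tag{10}$$

These operators preserve positivity and integrals. By (9), the images of a function with bounded support have supports bounded uniformly in $n$. The same holds for the operators $\tilde{\mathcal T}_k$ obtained by omitting the marker factors.

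**Lemma 1.** *Let $i\in S(J)$ and $U:=V_J\cap\mathcal R_{J\cup\{i\}}$, so that $V_J=U\oplus V_{J\cup\{i\}}$ orthogonally. Let $t$ be uniform on an interval of length $\varepsilon$ in $[0,L]$. For $\xi\in V_J$ with component $\xi_U$ in $U$,*

$$\big|\mathbb E\exp(\mathrm i\,\xi\cdot e^{-At}b_i)\big|\leqslant c\,(1+|\xi_U|)^{-1/d}.$$

*Proof.* Since $e^{-At}b_i\in\mathcal R_{\{i\}}$, we may replace $\xi$ by $\xi_U=s\eta$ with $|\eta|=1$. We may also assume $s\geqslant1$.

The vector $\eta$ lies in $\mathcal R_J+\mathcal R_{\{i\}}$ and is orthogonal to $\mathcal R_J$, so it is not orthogonal to $\mathcal R_{\{i\}}$. As $A$ is invertible, the vectors $A^je^{-At}b_i$, $1\leqslant j\leqslant d$, span $\mathcal R_{\{i\}}$. By compactness, $\psi(t):=\eta\cdot e^{-At}b_i$ therefore satisfies

$$\max_{1\leqslant j\leqslant d}|\psi^{(j)}(t)|\geqslant c_1>0$$

uniformly, and its derivatives up to order $d+1$ are uniformly bounded.

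Split the interval into a bounded number of pieces, on each of which one $|\psi^{(j)}|$ is at least $c_1/2$. A piece contributes at most $cs^{-1/j}$. This follows from van der Corput's lemma if $j\geqslant2$, and from integration by parts if $j=1$. ∎

### B.3 Bounding high moments

**Lemma 2.** *Let $p\geqslant2$ be an integer with $\theta:=3\kappa^{p-1}<1$. For $f\geqslant0$ supported in a fixed ball,*

$$\mathbb E\|\mathcal T_{1:n}f\|_p^p\leqslant c\big(\theta^n\|f\|_p^p+\|f\|_1^p\big).$$

*The same bound holds for $\tilde{\mathcal T}_{1:n}$.*

*Proof.* For $F\geqslant0$, define its marginal on $V_J$ by $F_J(y):=\int_{\mathcal R_J}F(y+x)\,dx$. Thus $F_\emptyset=F$, and $\|F_J\|_p=\|F\|_1$ if $V_J=\{0\}$. Convolving $F$ with a probability measure increases none of the norms $\|F_J\|_p$. Since $\mathcal R_J$ is $M$-invariant,

$$\|(\mathcal MF)_J\|_p^p=e^{(p-1)Lh_{S(J)}}\|F_J\|_p^p. \tag{11}$$

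**One tail factor.** Let $\nu$ be a tail factor of an injector $i\in S(J)$. We claim that, for every $\gamma>0$ and deterministic $F\geqslant0$,

$$\mathbb E\|(F*\nu)_J\|_p^p\leqslant(1+\gamma)W_i^{1-p}\|F_J\|_p^p+c_\gamma\|F_{J\cup\{i\}}\|_p^p. \tag{12}$$

The measure $\nu$ averages $W\geqslant W_i$ point masses, one for each tail $u$. For numbers $a_u\geqslant0$,

$$\Big(\frac1W\sum_ua_u\Big)^p\leqslant W^{-p}\sum_ua_u^p+\sum_{u\neq u'}a_u^{p-1}a_{u'}.$$

Indeed, each of the fewer than $W^p$ mixed monomials is at most $a_u^{p-1}a_{u'}$, where $a_u$ is its largest factor and $u'\ne u$ is another of its indices.

Apply this to the translates of $F_J$, integrate, and take expectations. Hölder's inequality gives

$$\mathbb E\|(F*\nu)_J\|_p^p\leqslant W^{1-p}\|F_J\|_p^p+\sum_{u\neq u'}\|F_J\|_p^{p-1}\|F_J*\sigma_{uu'}\|_p, \tag{13}$$

where $\sigma_{uu'}$ is the law of the projected difference of the two translations.

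This difference is a sum of independent terms $\pm P_Je^{-At}b_i$, one for each slot where the tails differ. There is at least one such slot. By Lemma 1, $\sigma:=\sigma_{uu'}$ satisfies $|\hat\sigma(\xi)|\leqslant c(1+|\xi_U|)^{-1/d}$.

Let $\phi$ be a centred isotropic Gaussian probability measure on $U$. As its variance tends to zero, $\hat\sigma(1-\hat\phi)\to0$ uniformly. Convolution with $\sigma-\sigma*\phi$ then has norm tending to zero on $L^2(V_J)$, and norm at most $2$ on $L^\infty(V_J)$. By Riesz–Thorin interpolation, its norm on $L^p(V_J)$ tends to zero.

Young's convolution inequality on each translate of $U$ gives

$$\|F_J*\sigma*\phi\|_p\leqslant\|F_J*\phi\|_p\leqslant\|\phi\|_{L^p(U)}\|F_{J\cup\{i\}}\|_p .$$

Hence $\|F_J*\sigma\|_p\leqslant\gamma'\|F_J\|_p+c_{\gamma'}\|F_{J\cup\{i\}}\|_p$ for every $\gamma'>0$. Substituting in (13) and using Young's inequality for products proves (12).

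**One frame.** Choose $\gamma$ with $(1+\gamma)^m\leqslant2$. Apply (11), and then (12) conditionally for each $i\in S(J)$ in turn. The other factors do not increase the norms. By (9), if $V_J\neq\{0\}$,

$$\mathbb E\|(\mathcal T_kF)_J\|_p^p\leqslant\tfrac23\theta\,\|F_J\|_p^p+c\sum_{i\in S(J)}\|F_{J\cup\{i\}}\|_p^p. \tag{14}$$

**Iteration.** Let $a_J(j)$ be the expected $p$-th power of the norm of the $J$-marginal after $j$ of the operators have acted on $f$. By independence and (14),

$$a_J(j+1)\leqslant\tfrac23\theta\,a_J(j)+c\sum_{i\in S(J)}a_{J\cup\{i\}}(j).$$

Bounded support gives $a_J(0)\leqslant c\|f\|_p^p$. If $V_J=\{0\}$, then $a_J(j)=\|f\|_1^p$ for all $j$. Since $\dim V_{J\cup\{i\}}<\dim V_J$ for $i\in S(J)$, induction on $\dim V_J$ and summation of geometric series yield

$$a_J(j)\leqslant c(\theta^j\|f\|_p^p+\|f\|_1^p).$$

Take $J=\emptyset$. The argument is unchanged if the marker factors are omitted. ∎

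### B.4 Forgetting the target

**Lemma 3.** *For every $\Gamma>0$ and every sufficiently large even $p$, all $g$ supported in a fixed ball with $\int g=0$ satisfy*

$$\mathbb E\|\mathcal T_{1:n}g\|_p^p\leqslant c\,e^{-\Gamma n}\|g\|_p^p .$$

*Proof.* Normalise $\|g\|_p=1$. It suffices to treat large $n$. We have

$$\mathcal T_{1:n}g=\tilde g*\mu,\qquad \tilde g:=\tilde{\mathcal T}_{1:n}g,$$

where $\mu$ is the convolution of all marker factors, those of frame $k$ being pushed forward by $M^{k-1}$. The measure $\mu$ is independent of $\tilde g$. Fix $\chi\in(0,1)$, independent of $p$, with $\lambda e^{(d+2)\chi}\leqslant1$.

**Low frequencies.** As $\hat g(0)=0$, we have $|\hat{\tilde g}(\xi)|\leqslant|\hat g((M^\top)^n\xi)|\leqslant c\lambda^n|\xi|$. Therefore

$$\int_{|\xi|\leqslant e^{\chi n}}|\hat{\tilde g}|^2|\hat\mu|^2\,d\xi\leqslant c\lambda^{2n}e^{(d+2)\chi n}\leqslant c\lambda^n. \tag{15}$$

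**High frequencies.** Put $\xi_k:=(M^\top)^{k-1}\xi$. The marker of injector $i$ in frame $k$ contributes to $|\hat\mu(\xi)|^p$ the factor

$$\cos^p\!\big(\tfrac12\,\xi_k\cdot(e^{-At}b_i-e^{-At'}b_i)\big),$$

where $t,t'$ are its two independent slot times.

The spaces $\mathcal R_{\{i\}}$ span $\mathbb R^d$. By compactness, some $i$ has a projection of $\xi_k$ onto $\mathcal R_{\{i\}}$ of length at least $|\xi_k|/c$. For this $i$, expand

$$\cos^p(x/2)=2^{-p}\sum_{j=0}^p\binom pje^{\mathrm i(j-p/2)x}$$

and apply Lemma 1 with $J=\emptyset$ to the terms $j\ne p/2$. The expectation of the factor is at most

$$2^{-p}\binom p{p/2}+c|\xi_k|^{-1/d}\leqslant\sqrt{\frac2{\pi p}}+c|\xi_k|^{-1/d}.$$

This is at most $p^{-1/2}$ once $|\xi_k|$ is large.

If $|\xi|>e^{\chi n}$, then (9) gives $|\xi_k|\geqslant e^{\chi n/2}$ for at least $\chi n/(2\Lambda)$ values of $k$. All factors are independent and at most one. Hence, for large $n$,

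$$\mathbb E|\hat\mu(\xi)|^p\leqslant p^{-\chi n/(4\Lambda)}.$$

Condition on $\tilde g$, and apply Jensen's inequality to the probability measure proportional to $|\hat{\tilde g}|^2d\xi$. This gives

$$\mathbb E\Big(\int_{|\xi|>e^{\chi n}}|\hat{\tilde g}|^2|\hat\mu|^2\,d\xi\Big)^{p/2}\leqslant c\,p^{-\chi n/(4\Lambda)}\,\mathbb E\|\tilde g\|_2^p\leqslant c\,p^{-\chi n/(4\Lambda)}. \tag{16}$$

The last step uses bounded support and Lemma 2 for $|g|$. By (15), (16), Plancherel's theorem and bounded support,

$$\mathbb E\|\mathcal T_{1:n}g\|_1^p\leqslant c\big(\lambda^{pn/2}+p^{-\chi n/(4\Lambda)}\big). \tag{17}$$

**From $L^1$ to $L^p$.** Write $n=n'+n''$ with $n'=\lfloor n/2\rfloor$, and let $g':=\mathcal T_{n'+1:n}g$. Lemma 2 gives $\mathbb E\|g'\|_p^p\leqslant c$. Apply Lemma 2 conditionally to $|g'|$, and then use (17):

$$\mathbb E\|\mathcal T_{1:n}g\|_p^p\leqslant c\big((3\kappa^{p-1})^{n'}+\lambda^{pn''/2}+p^{-\chi n''/(4\Lambda)}\big).$$

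All three decay rates tend to infinity with $p$. ∎

### B.5 Steering every state of a ball

Fix a Lipschitz probability density $f_0$ supported in $\mathbb B_1$. Choose $R\geqslant1$ such that every $\mathcal T_{1:n}f_0$ is supported in $\mathbb B_R$.

A block of $N$ consecutive frames is *$r$-good* if, for every plant in $\mathcal K$ and every assignment of loads, there is an *entry point* $x_0\in\mathbb B_R$ such that

$$\text{for all }x\in\mathbb B(x_0,2r)\text{ and }y\in\mathbb B_R,\ \text{ some choice of words }u\text{ gives }\ |z_N(x,u)-y|\leqslant r. \tag{18}$$

This is a closed condition on the slot times of the block. To see this, fix the plant and loads and take convergent slot times. Pass to a subsequence along which the entry points converge. For fixed $x-x_0$ and $y$, pass to a further subsequence along which $u$ is constant, and take the limit in (18).

**Lemma 4.** *For every sufficiently large $N$ there is $r>0$ such that each block of $N$ frames is $r$-good with probability at least $1-e^{-NL}$.*

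*Proof.* **Nets.** There is $\Lambda_1>0$ such that $z_N(x,u)$ is $e^{\Lambda_1N}$-Lipschitz in $x\in\mathbb B_{R+1}$ and in the plant. Put $\zeta:=e^{-(\Lambda_1+2)N}$, and take $\zeta$-nets in $\mathcal K$ and in $\mathbb B_R$ of size polynomial in $1/\zeta$. A *case* consists of a net plant, a net target $y$ and one of the $2^{mN}$ load assignments. For some $\Lambda_2$ depending only on the design,

$$\zeta^{-d}\cdot(\text{number of cases})\leqslant e^{\Lambda_2N}.$$

**Parameters.** We choose the following in order.

1. Put $\Gamma:=\Lambda_2+L+2$, and let $p_1$ be an exponent from Lemma 3 for the rate $\Gamma$.
2. Choose $\eta\in(0,1)$ so small that $n:=\lceil\eta N\rceil$ and $r:=e^{-(d+2)\Lambda n}$ satisfy $r^{-dp_1}\leqslant e^N$ for large $N$. In particular $r\geqslant e^{-N}$.
3. Let $p_2$ be an exponent from Lemma 3 for the rate $\Gamma/\eta$, large enough for Lemma 2.

**The entry point.** Fix a case. The probability density $F:=\mathcal T_{1:n}f_0$ is supported in $\mathbb B_R$. It has a maximum point $x_0\in\mathbb B_R$, independent of $y$, with

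$$F(x_0)\geqslant2c_0:=1/\operatorname{vol}\mathbb B_R .$$

By (9) and (10), the Lipschitz constant of $F$ is at most $ce^{(d+1)\Lambda n}$. For large $N$, therefore,

$$F\geqslant c_0\quad\text{on }\mathbb B(x_0,3r). \tag{19}$$

**Excluding holes.** Let $f_y$ be the uniform probability density on $\mathbb B(y,r/2)$. Then $\mathcal T_{1:N}f_y-F=g_1+g_2$, where

$$g_1:=\mathcal T_{1:N}(f_y-f_0),\qquad g_2:=\mathcal T_{1:n}(\mathcal T_{n+1:N}f_0-f_0).$$

Lemma 3 gives

$$\mathbb E\|g_1\|_{p_1}^{p_1}\leqslant cr^{-dp_1}e^{-\Gamma N}\leqslant ce^{(1-\Gamma)N}.$$

Lemma 3, applied conditionally on the later frames, and Lemma 2 give

$$\mathbb E\|g_2\|_{p_2}^{p_2}\leqslant ce^{-\Gamma n/\eta}\leqslant ce^{-\Gamma N}.$$

Call a ball of radius $\zeta$ inside $\mathbb B(x_0,3r)$ a *hole* if none of its points can be steered into $\mathbb B(y,r/2)$. On a hole, $\mathcal T_{1:N}f_y=0$ by (10), so $|g_1|+|g_2|\geqslant c_0$ by (19). For $j=1$ or $j=2$, it follows that

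$$\|g_j\|_{p_j}^{p_j}\geqslant\tfrac12(c_0/2)^{p_j}\operatorname{vol}\mathbb B_\zeta .$$

By Markov's inequality, this has probability at most $c\zeta^{-d}e^{(1-\Gamma)N}$. Summing over the cases gives at most $ce^{-N}e^{-NL}$, which is below $e^{-NL}$ for large $N$.

**Leaving the nets.** Suppose that no case has a hole. Given a plant, loads and $y\in\mathbb B_R$, take a nearest net plant, its point $x_0$, and a nearest net target $y'$.

For $x\in\mathbb B(x_0,2r)$, the ball $\mathbb B(x,\zeta)$ lies in $\mathbb B(x_0,3r)$. It therefore contains a point that some $u$ steers into $\mathbb B(y',r/2)$ under the net plant. Under the given plant, the same $u$ steers $x$ to within

$$r/2+\zeta+2\zeta e^{\Lambda_1N}\leqslant r/2+3e^{-2N}\leqslant r$$

of $y$. This proves (18). ∎

### B.6 One table for all designs

Enumerate the designs, with frame lengths $L_1,L_2,\ldots$. We choose increasing integers $\Theta_j$, each a multiple of $L_j$ and of its predecessor, and large enough for Lemma 4 to apply with $N=\Theta_j/L_j$. Let $r_j$ be the resulting radius.

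The *blocks of level $j$* are the intervals $((s-1)\Theta_j,s\Theta_j)$, $s\geqslant1$. Such a block is *sound* if it is $r_j$-good for design $j$ and, when $j>1$, all blocks of level $j-1$ inside it are sound. Soundness is a closed condition. It depends only on slots whose windows lie inside the block, so different blocks of one level are independent.

Put $\gamma_j:=\frac12-2^{-j-1}$, so that $\gamma_0=0$. We arrange by induction that every block of level $j$ is sound with probability at least $e^{-\gamma_j\Theta_j}$. By independence and Lemma 4, this probability is at least

$$e^{-\gamma_{j-1}\Theta_j}-e^{-\Theta_j}.$$

Since $\gamma_{j-1}<\gamma_j<1$, the required bound holds when $\Theta_j$ is large enough.

The tables for which $(0,\Theta_j)$ is sound thus form a decreasing sequence of non-empty closed subsets of a compact product of intervals. Let $\omega^\star$ lie in their intersection. Every block of level $j$ is contained in some $(0,\Theta_{j'})$ with $j'\geqslant j$. Hence, under $\omega^\star$, all blocks of level $j$ are $r_j$-good for design $j$, for every $j$.

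### B.7 The controller

Take a plant, preparation constraints and duties that satisfy (6). By B.1, the plant belongs to a design $j$ with these $l_i$ and with $q_i=\lfloor\rho_iL/T_i\rfloor$. Write $\Theta=\Theta_j$ and $r=r_j$. In frame $k$, give injector $i$ the load

$$\lfloor k\rho_iL/T_i\rfloor-\lfloor(k-1)\rho_iL/T_i\rfloor\in\{q_i,q_i+1\}.$$

These loads telescope, so the second bound in (4) holds whichever words are used.

Let $x_s$ be an entry point of block $s$ for this plant and these loads. Take $Z_0$ to be the interior of $\mathbb B(x_1,2r)$. If the state lies in $\mathbb B(x_s,2r)$ at the start of block $s$, the controller uses (18) to choose words whose undisturbed end state is within $r$ of $x_{s+1}$.

All blocks have the same length and a bounded number of slots. Disturbances and pellet errors therefore move the end state by at most $c\delta$, uniformly in $s$. If $c\delta\leqslant r$, the next block starts in $\mathbb B(x_{s+1},2r)$. By induction this holds for all blocks. As $|x_s|\leqslant R$, the state is uniformly bounded at all times. ∎

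## Appendix C. Proof of Proposition 1

*(i)* Take an admissible launch sequence that gives a bounded undisturbed solution from $z^0$. Use it up to time $s\Theta$, but cancel any launches in the last $l_i$ slots of each injector $i$. Any words may then follow. The unstable component $z_{\rm u}(s\Theta)$ remains bounded independently of $s$.

Add $e^{-As\Theta}(x_{s+1}-z_{\rm u}(s\Theta))$ to the initial state. This correction lies in the unstable subspace and tends to zero as $s\to\infty$. It makes the unstable component arrive exactly at $x_{s+1}$.

Fix a large $s$, and let $Z_0$ be a small open ball around the corrected state. For small $\delta$, the unstable components of all solutions from $Z_0$ reach $\mathbb B(x_{s+1},2r)$. The controller of B.7 then takes over.

*(ii)* Let $Z_0$ be a small ball. Run a Luenberger observer that includes the nominal pellet jumps and starts at the centre of $Z_0$. Predict across the delay using the known launches. The resulting estimate has error at most $c(\delta+\operatorname{diam}Z_0)$ at all times.

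At the start of block $s$, project the estimated unstable component onto $\mathbb B(x_s,2r)$. This does not increase its error, because the true component lies in that ball. Apply (18) to the projected estimate. The true end state is then within $r+c(\delta+\operatorname{diam}Z_0)$ of $x_{s+1}$. This is at most $2r$ when $\delta$ and $Z_0$ are small, so the induction of B.7 applies. ∎

## Appendix D. Proofs of Propositions 2 and 3

### D.1 Proof of Proposition 2

Write $T=T_1$, $l=l_1$ and $\beta:=e^{hT}$. The condition $h<C_1^\star$ is equivalent to $\beta^l(\beta-1)<\beta$. We can therefore choose $1<\vartheta<\vartheta'$ and $X>\beta\vartheta'$ with $\beta^l(X-1)<X$. Put

$$z_-:=\frac{\vartheta-1}2,\qquad\Delta:=\frac12\int_0^T\max(0,\vartheta'e^{-hs}-\vartheta)\,ds>0,\qquad Z_0:=(z_-,\vartheta).$$

For small $\delta$, the state increases during flow whenever $z\geqslant z_-$. A launch needs $\xi>0$, and so can occur only with $z>\vartheta$. It leaves $z>\vartheta-1-\delta\geqslant z_-$. Hence $z\geqslant z_-$ at all times.

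If $z\geqslant\vartheta'$ just before a slot, then for small $\delta$ the preceding period has added at least $\Delta$ to $\xi$. The neuron then launches if a pellet is ready.

Suppose that $z\leqslant X$ just before a slot at which a pellet is ready, as is true at the first slot. Without a launch, $z\leqslant\beta\vartheta'+O(\delta)$ just before the next slot. With a launch, $z\leqslant\beta^l(X-1)+O(\delta)$ just before the next slot at which a pellet is ready. Both bounds are below $X$ for small $\delta$. ∎

### D.2 Proof of Proposition 3

The viable states are the negatives of the points of

$$K:=\Big\{\sum_{k\geqslant1}u_k\,(\varphi^{-k},e^{-\mu k}):u_k\in\{0,1\}\Big\}.$$

Finite sums of distinct powers $\varphi^{-k}$ are dense in the projection of $K$ onto the first axis. If $K$ had interior points, some such finite sum $x$ would have uncountably many expansions $x=\sum_ku_k\varphi^{-k}$. It has only countably many. This fact is due to Sidorov and Vershik [18], and we include a proof.

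For any expansion of $x$, the remainders

$$r_k:=\varphi^k\Big(x-\sum_{j\leqslant k}u_j\varphi^{-j}\Big)$$

lie in $\mathbb Z[\varphi]\cap[0,\varphi]$ and satisfy $r_k=\varphi r_{k-1}-u_k$. Their algebraic conjugates satisfy $r_k'=-r_{k-1}'/\varphi-u_k$, so the distance from $r_k'$ to $[-\varphi,1]$ tends to zero. The pairs $(r,r')$ with $r\in\mathbb Z[\varphi]$ form a lattice in the plane. Hence $(r_k,r_k')\in[0,\varphi]\times[-\varphi,1]$ for all large $k$.

Write $r_k=n_0+n_1\varphi$ with integers $n_0,n_1$. Then $n_1\sqrt5=r_k-r_k'\in[-1,2\varphi]$, so $n_1\in\{0,1\}$ and $r_k\in\{0,\varphi-1,1,\varphi\}$. The possible transitions are

$$0\to0,\qquad\varphi\to\varphi,\qquad1\to\varphi-1\ \text{ or }\ \varphi,\qquad\varphi-1\to1\ \text{ or }\ 0.$$

Every sequence of remainders is therefore eventually constant or eventually alternating. Every expansion is then eventually periodic, and there are only countably many such sequences. ∎
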